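\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Risk}{Risk}

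\title{Near-Minimax Error Estimates for Solving Elliptic Interface Problems
with Randomized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one factor $\log n$, the smallest mean squared $L^2$ error with which a randomized neural network of width $M$ can solve an elliptic interface problem from $n$ uniform random samples of the data. For solutions of piecewise Barron regularity $s>2$ in dimension $d\ge2$, this error is of order
\[
M^{-2s/d}+\min\bigl\{1,(\Lambda_n+\kappa^2)\,n^{-2-2(s-2)/d}\bigr\}.
\]
Here $\Lambda_n$ equals $1$, $\log n$ or $n^{1-4/d}$ according as $d\le3$, $d=4$ or $d\ge5$, and $\kappa=\max\{1,\beta_1/\beta_2\}$, where $\beta_1$ is the coefficient in the inclusion and $\beta_2$ the one outside. The result holds for $C^2$ interfaces if $\kappa$ is bounded, and uniformly over all contrasts if the geometry is smooth. The upper bound is attained by convex multistage training with $\tanh$ features drawn from any fixed density on a cube. For $s=4$ it replaces the rate $(\log n/n)^{1/2}$, the best that follows from the estimate of Hu and Wu, by $n^{-4}\log n$ in two dimensions and $n^{-10/3}\log n$ in three.
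\end{abstract}

\section{Introduction}
Diffusion through a composite medium leads to an elliptic equation whose coefficient jumps across the surface between two materials. Neural network solvers are attractive for such interface problems because they need no mesh fitted to this surface. In a randomized neural network (RaNN) the hidden layer is drawn once, and training is a convex problem for the output weights. The accuracy then depends on the width $M$, the number $n$ of data samples, and the contrast of the coefficient. This paper identifies the best possible dependence on all three, up to a factor $\log n$.

Our starting point is the main theorem of Hu and Wu \cite[Theorem 3.3]{HW}. They consider a solution $v^*$ that lies in the Barron space $B^4$ on both sides of the interface, and $\tanh$ features with parameters in $[-q,q]^{d+1}$. For least-squares collocation with a bound $C_B\ge C_q$ on the output weights they obtain
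\begin{equation}\label{eq:HW}
\E\|\hat u_{\rm col}-v^*\|_{L^2}^2\lesssim\frac1{q^2}+\frac{I_q}{M}+\frac{C_B^4M\log(C_BM(q+1)n)}{n},
\end{equation}
where $C_q$ and $I_q$ depend on the sampling density and on $v^*$. Even for a density adapted to $v^*$, which keeps these two constants bounded, balancing the terms gives only $(\log n/n)^{1/2}$. Sun and Wang \cite{SW} have since treated surface equations and lowered the power of $C_B$ to two, with the same balanced rate.

The approximation error is now well understood. The order $M^{-s/d}$ for smooth activations goes back to Mhaskar \cite{Mhaskar}. Li, Mao and Xu \cite{LMX} reach it with prescribed hidden parameters, and Fu and Wang \cite{FW} with random sigmoidal features of growing scale, up to a logarithm. Ming and Yu \cite{MY} prove spectral rates for random features. We need a variant for a fixed density and include a short proof of it, but our subject is the dependence on $n$ and on the contrast.

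Less is known about that dependence. Chen, Luo and Peng \cite{CLP} bound the residual from above and below when the solution lies in the reproducing kernel Hilbert space of the features. Their estimator is linear in the data, and we show that linear estimators cannot be optimal on Barron classes. For the recovery of a Barron function from its own values on a cube or torus, the $L^2$ error is $n^{-1/2-s/d}$ up to powers of $\log n$ \cite{JUV,Voigt}; noisy values give slower rates \cite{MaYang}. For equations with smooth coefficients, homogeneous boundary conditions and $C^r$ sources, Heinrich \cite{Heinrich} showed that randomization gains a further factor $n^{-\min\{2/d,1/2\}}$. Our rate combines these two gains. The cited results do not yield it, because the jump data are known only through samples on a $C^2$ surface, and because the problem degenerates as $\beta_1/\beta_2\to\infty$.

\textbf{Contributions.} We use the network and the samples of \cite{HW}, and we weaken the regularity requirement from $B^4$ to $B^s$ with any $s>2$.
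\begin{itemize}
\item We construct a convex training procedure for which the last term of \eqref{eq:HW} is replaced by $(\Lambda_n+\kappa^2)n^{-2-2(s-2)/d}\log n$, independently of $M$ and $q$ (Theorem~\ref{thm:main}). The main tool is a deterministic inequality that controls all five residuals jointly by their Fourier moments, uniformly in the contrast (Lemma~\ref{lem:key}).

\item We prove that no estimator improves on this term by more than the factor $\log n$, and that the width term is optimal as well (Theorem~\ref{thm:lower}). A poorly conducting inclusion therefore costs nothing, while a highly conducting one produces an unavoidable factor $\kappa^2$. At fixed contrast, every estimator that is linear in the data loses a factor $n/\log n$ against ours.

\item For the unchanged estimator of \cite{HW}, we remove the factor $M$ from the last term of \eqref{eq:HW}, which gives the rate $n^{-1}\log^3n$ (Proposition~\ref{prop:col}). The faster rates above are proved only for the new training procedure.
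\end{itemize}

Section~\ref{sec:pre} fixes the setting. The method and the theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} evaluates the rates in examples, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We collect the notation, state the interface problem, and recall the collocation method.

\subsection{Notations}
Fix $d\ge2$, $s>2$ and an integer $\ell>s+d$. After a dilation, the domain satisfies $\overline\Omega\subset I:=(-1,1)^d$. Write $\jb k=(1+|k|^2)^{1/2}$ and $e_k(x)=e^{\mathrm ik\cdot x}$. For $D\subset\Omega$ and $t\ge0$, the Barron norm is
\[
\|f\|_{B^t(D)}=\inf\Bigl\{\sum_{k\in\Z^d}\jb k^t|c_k|:\ f=\sum_{k\in\Z^d}c_ke_k\text{ on }D\Bigr\}.
\]
It is equivalent to the Fourier integral norm of \cite{HW}: multiply either representation by a cutoff in $C_c^\infty(I)$ that equals one on $\Omega$, and use $\jb k\le2\jb\xi\jb{k-\xi}$. For Lipschitz $D$ we have $H^\ell(D)\subset B^s(D)\subset C^2(\overline D)$.

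A function on $\Omega$ is identified with the pair $v=(v_1,v_2)$ of its restrictions to the two subdomains. We write $\|v\|_a$ for the broken $H^a$ norm and $(\cdot,\cdot)$ for $L^2$ inner products. The norms $\|v\|_{B^s}$ and $\|v\|_{C^a}$ are maxima over the two subdomains, and for $C^a$ also over the derivatives. The set $\B_R$ consists of the real pairs with $\|v\|_{B^s}\le R$.

Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $d$, $s$, the geometry, and the number $\kappa_0$ in case (a) below. In particular, they do not depend on $M$, $n$, $R$, $v^*$, $\beta$ or the law of the hidden parameters.

\subsection{Elliptic interface problem}
Let $\Omega_1\Subset\Omega$, $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline\Omega_1$. The normal $\n$ points into $\Omega_2$ on $\Gamma$ and outward on $\partial\Omega$. Let $\beta=\beta_i>0$ be constant on $\Omega_i$, and put $\llbracket v\rrbracket=v_2-v_1$. The problem is
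\begin{equation}\label{eq:pde}
\begin{gathered}
-\beta_i\Delta v_i=g\ \text{ in }\Omega_i\ (i=1,2),\qquad v_2=g_b\ \text{ on }\partial\Omega,\\
\llbracket\beta\partial_\n v\rrbracket=g_n,\quad\llbracket v\rrbracket=g_d\ \text{ on }\Gamma.
\end{gathered}
\end{equation}
Dividing $\beta$, $g$ and $g_n$ by a constant, we assume $\max\{\beta_1,\beta_2\}=1$. Then
\[
\kappa:=\max\{1,\beta_1/\beta_2\}=1/\beta_2 .
\]

\begin{assumption}\label{ass}
The bounded domain $\Omega$ is convex or of class $C^2$, the interface $\Gamma$ is of class $C^2$, and $\Omega_1,\Omega_2$ are connected. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $\kappa\le\kappa_0$ for a fixed number $\kappa_0$;
\item[(b)] $\Gamma$ is of class $C^\infty$, and $\Omega$ is of class $C^\infty$ or a rectangular box.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Its first part provides the piecewise $H^2$ regularity on which \cite{HW} also relies. Case (a) covers every fixed $\beta$ as well as the limit $\beta_2/\beta_1\to\infty$. Case (b) covers all contrasts at once.

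Put $(D_1,\dots,D_5)=(\Omega_1,\Omega_2,\Gamma,\Gamma,\partial\Omega)$, and define $\A_iv$ on $D_i$ by
\[
\A_1v=-\Delta v_1,\quad\A_2v=-\Delta v_2,\quad\A_3v=\llbracket\beta\partial_\n v\rrbracket,\quad\A_4v=\llbracket v\rrbracket,\quad\A_5v=v_2 .
\]
The solution $v^*$ of \eqref{eq:pde} satisfies $\A_iv^*=g_i$, where $(g_1,\dots,g_5)=(g/\beta_1,g/\beta_2,g_n,g_d,g_b)$. For a function on $D_i$, an unmarked norm is that of $L^2(D_i)$.

\subsection{Neural network method for interface problems}
The data are observed at independent uniform points $x_{i,1},\dots,x_{i,n}\in D_i$, $1\le i\le5$. Unequal but comparable sample sizes reduce to this case: use the smallest for upper bounds and the largest for lower bounds.

Let $\mu$ be a probability law with a density supported in a cube $[-q,q]^{d+1}$. For $\theta=(\omega,b)$ put $\Phi_\theta(x)=\tanh(\omega\cdot x+b)$. With parameters $\theta^i_m=(\omega^i_m,b^i_m)$ drawn from $\mu$, independently of each other and of the points, the RaNN space is
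\[
V_M=\Bigl\{u:\ u_i=\sum_{m=1}^Ma^i_m\Phi_{\theta^i_m}\text{ on }\Omega_i,\ a^i_m\in\R\Bigr\}.
\]
Let $F\subset V_M$ be defined by $\sum_m(1+|\omega^i_m|)^2|a^i_m|\le C_B$ for $i=1,2$. For fixed weights $\lambda_i>0$, the estimator $\hat u_{\rm col}$ of \cite{HW} minimizes over $F$ the loss
\[
L^n(u)=\sum_{i=1}^5\frac{\lambda_i^2}{n}\sum_{l=1}^n(\A_iu-g_i)(x_{i,l})^2 .
\]

\section{Main results}\label{sec:main}
We first give a stability estimate in weak norms, which dictates the form of the loss. We then state the error bound, its approximation and generalization parts, and the lower bounds.

\subsection{RaNN method for elliptic interface problems}
Let $\mathbf a_i=1$ for $i=1,2$ and $\mathbf a_i=(1,\n)\in\R^{d+1}$ for $i=3,4,5$. For a function $f$ on $D_i$ and a sequence $y$ on $\Z^d$, define
\[
\F_if(k)=\int_{D_i}f\,\mathbf a_i\,e_k,\qquad |y|_{-a}^2=\sum_{k\in\Z^d}\jb k^{-2a}|y(k)|^2 .
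\]

\begin{theorem}\label{thm:stab}
Let $w\in C^2(\overline\Omega_1)\times C^2(\overline\Omega_2)$ and $y_i=\F_i\A_iw$. Then
\begin{equation}\label{eq:stab}
\|w\|_0\lesssim\sum_{i=1}^3|y_i|_{-2}+\sum_{i=4}^5|y_i|_{-1}+\kappa\bigl(|y_1(0)|+|y_3(0)|\bigr).
\end{equation}
\end{theorem}

The proof, by duality, is in Appendix~\ref{app:stab}.

\begin{remark}\label{rem:U}
Let $U$ be the capacity potential: $U_1=1$, and $U_2$ is harmonic with values $1$ on $\Gamma$ and $0$ on $\partial\Omega$. Its only nonzero datum is $\A_3U=\kappa^{-1}\partial_\n U_2$. The factor $\kappa$ in \eqref{eq:stab} reflects this nearly invisible mode. For the same reason, the implied constant in \cite[Theorem 3.1]{HW} must grow as $\beta_1/\beta_2\to\infty$.
\end{remark}

For $T\ge2$ let $S(T)=\sum_{|k|\le T}\jb k^{-4}$ and $N_T=T^{(2s+d)/(s-2)}$, and define the seminorm
\begin{equation}\label{eq:semi}
[y]_T^2=|y(0)|^2+\sum_{|k|\le T}\Bigl(\frac1{T^{d-1}\jb k}+\frac1{S(T)\jb k^4}\Bigr)|y(k)|^2+\frac1{\log T}\max_{|k|\le N_T}|y(k)|^2 .
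\end{equation}
The weights in the sum have total mass $\lesssim1$. The maximum plays the role of a dual norm to the $\ell^1$ norm that defines the Barron space. The five equations are weighted by the exponents
\[
(p_1,\dots,p_5)=(4,4,3,1,1).
\]

Suppose a bound $R\ge\|v^*\|_{B^s}$ is given; it takes the place of $C_B$. Training runs over a finite-dimensional compact convex set $\W\subset\B_{2R}$. We call $\W$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\min_{u\in\W}\|u-v\|_{C^2}\le R\,n^{-1-s/d}\qquad\text{for all }v\in\B_R .
\end{equation}
We use two such sets. The first is $\W_{\rm net}=V_M\cap\B_{2R}$, which is admissible with high probability if the network is wide. The second, $\W_{\rm trig}$, consists of the pairs of real trigonometric polynomials with frequencies $|k|\le(2n^{1+s/d})^{1/(s-2)}$ and $\sum\jb k^s|c_k|\le2R$. Truncating Fourier series shows that it is always admissible.

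Let $n\ge2^{d+1}$, let $J$ be the largest integer with $2^{Jd+1}\le n$, and put $T_j=2^j$. Choose disjoint batches $P_1,\dots,P_J\subset\{1,\dots,n\}$ with $|P_j|=T_j^d$. Starting from $u^0=0$, compute for $j=1,\dots,J$
\begin{align}
\hat y_i^j(k)&=\F_i\A_iu^{j-1}(k)+\frac{|D_i|}{|P_j|}\sum_{l\in P_j}\bigl((g_i-\A_iu^{j-1})\,\mathbf a_i\,e_k\bigr)(x_{i,l}),\label{eq:mom}\\
u^j&\in\operatorname*{argmin}_{u\in\W}L_j(u),\qquad L_j(u)=\sum_{i=1}^5T_j^{-p_i}\bigl[\F_i\A_iu-\hat y_i^j\bigr]_{T_j}^2 .\label{eq:stage}
\end{align}
Minimizers are selected measurably. The RaNN estimator is the solution of the linear least-squares problem
\begin{equation}\label{eq:final}
\hat u=\operatorname*{argmin}_{u\in V_M}\|u-u^J\|_0 .
\end{equation}
With $\W_{\rm net}$, every stage acts on the output weights and $\hat u=u^J$. With $\W_{\rm trig}$, the stages are $O(\log n)$ second-order cone programs of size polynomial in $n$, and they supply the right-hand side of \eqref{eq:final}. The data enter only through their sampled values. Integrals of known functions are taken to be exact.

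Estimating the current residual with fresh samples is a known variance reduction device; see Wasilkowski and Wo\'zniakowski \cite{WW}, Krieg \cite{Krieg}, and the golfing scheme of Gross \cite{Gross}. The maximum in \eqref{eq:semi} is the criterion of the Dantzig selector \cite{CT}.

\subsection{Theoretical analysis}
Define
\[
\rho_n=(\Lambda_n+\kappa^2)\,n^{-2-2(s-2)/d},\qquad
\Lambda_n=\begin{cases}1,&d=2,3,\\ \log n,&d=4,\\ n^{1-4/d},&d\ge5.\end{cases}
\]
Note that $S(T)\asymp\Lambda_n$ when $T\asymp n^{1/d}$. Constants written $C_\mu$ may also depend on $\mu$.

\begin{theorem}\label{thm:main}
Let $s>2$, $M\ge1$, $n\ge2^{d+1}$ and $v^*\in\B_R$.
\begin{itemize}
\item[(i)] For $\W=\W_{\rm trig}$,
\begin{align}
\E\|\hat u-v^*\|_0^2&\le\E\min_{u\in V_M}\|u-v^*\|_0^2+CR^2\min\{1,\rho_n\log n\}\label{eq:oracle}\\
&\le C_\mu R^2M^{-2s/d}+CR^2\min\{1,\rho_n\log n\}.\label{eq:rate}
\end{align}
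\item[(ii)] For $\W=\W_{\rm net}$ and $M\ge C_\mu n^{(s+d)/(s-2)}$,
\[
\E\|\hat u-v^*\|_0^2\le CR^2\min\{1,\rho_n\log n\}.
\]
\end{itemize}
The expectation is over the sample points and the hidden parameters.
\end{theorem}

Since $F\subset V_M$, the first term in \eqref{eq:oracle} is also $\lesssim q^{-2}+I_q/M$ under the hypotheses of \cite[Theorem 3.4]{HW}. For a fixed problem with $s=4$, \eqref{eq:oracle} therefore keeps the first two terms of \eqref{eq:HW} and lowers the third, whatever $M$ and $q$ are. Estimate \eqref{eq:rate} shows in addition that $q$ need not grow. The two terms come from the next two theorems.

\begin{theorem}\label{thm:app}
Let $M\ge C_\mu$. With probability at least $1-2e^{-M/3}$, for every $v\in\B_R$ there is $u\in V_M\cap\B_{2R}$ with
\[
\|u-v\|_{C^a}\le C_\mu R\,M^{-(s-a)/d},\qquad a=0,1,2 .
\]
\end{theorem}

\begin{theorem}\label{thm:gen}
Let $\W$ be a fixed admissible set and let $v^*\in\B_R$. Then, in expectation over the sample points,
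\[
\E\|u^J-v^*\|_0^2\lesssim R^2\min\{1,\rho_n\log n\}.
\]
\end{theorem}

We turn to optimality. An \emph{estimator} $\tilde u$ is any measurable $L^2(\Omega)$-valued function of the points $x_{i,l}$, the values $g_i(x_{i,l})$, and independent auxiliary randomness whose law does not depend on $v^*$. It may use $\beta$, $s$, $R$ and the geometry. Put $\Risk(\tilde u)=\sup_{v^*\in\B_R}\E\|\tilde u-v^*\|_0^2$.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $M\ge1$.
\begin{itemize}
\item[(i)] Every estimator satisfies $\Risk(\tilde u)\gtrsim R^2\min\{1,\rho_n\}$.
\item[(ii)] If $\tilde u$ takes values in $V_M$, then $\Risk(\tilde u)\gtrsim R^2M^{-2s/d}$.
\item[(iii)] If $\tilde u$ is linear in the sampled values, then $\Risk(\tilde u)\gtrsim R^2\Lambda_n\,n^{-1-2(s-2)/d}$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) match \eqref{eq:rate} up to the factor $\log n$. Part (iii) applies to unconstrained and to ridge-regularized least squares, for any features and penalty weights chosen independently of the sampled values. A nonlinear step such as the constraint in \eqref{eq:stage} is thus necessary.

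Finally, we record what can be gained without changing the estimator. This is an application of the bound of Srebro, Sridharan and Tewari \cite{SST}.

\begin{proposition}\label{prop:col}
Let $n\ge2$ and $\|v^*\|_{C^2}<\infty$. For every realization of the hidden parameters,
\[
\E\|\hat u_{\rm col}-v^*\|_0^2\lesssim\min_{u\in F}\|u-v^*\|_{C^2}^2+\bigl(C_B+\|v^*\|_{C^2}\bigr)^2\,\frac{\log^3n}{n}.
\]
The constant may depend on $\beta$ and the $\lambda_i$, but not on $M$ or $q$.
\end{proposition}

\section{Proof of main results}\label{sec:proof}
By homogeneity we take $R=1$ from now on.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the $L^2$ projection onto $V_M$. Since $\hat u=\Pi u^J$,
\[
\|\hat u-v^*\|_0^2=\|\Pi v^*-v^*\|_0^2+\|\Pi(u^J-v^*)\|_0^2 .
\]
Theorem~\ref{thm:gen} gives \eqref{eq:oracle}. Theorem~\ref{thm:app} gives \eqref{eq:rate}; on its exceptional event, and for small $M$, we compare with $u=0$.

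In (ii), a large enough $C_\mu\ge1$ ensures, by Theorem~\ref{thm:app} with $a=2$, that $\W_{\rm net}$ satisfies \eqref{eq:adm} with probability at least $1-2e^{-M/3}$. On this event we apply Theorem~\ref{thm:gen} conditionally on the hidden parameters. The error is always $\lesssim1$, so the complement contributes $\lesssim e^{-n/3}\lesssim\min\{1,\rho_n\}$.
\end{proof}

\subsection{Approximation error}
In this subsection constants may depend on $\mu$. The next lemma combines sample compression \cite{LW}, propagation of smallness, and the generation of monomials by differentiation in the weights \cite{Mhaskar}.

\begin{lemma}\label{lem:waves}
Let $V$ be the span of $\Phi_{\theta_1},\dots,\Phi_{\theta_M}$ in $H=H^\ell(I)$, where the $\theta_m$ are independent with law $\mu$. For large $M$, with probability at least $1-e^{-M/3}$,
\[
\dist_H(e_k,V+\mathrm iV)\le Ce^{-cM^{1/d}}\qquad\text{for all }|k|\le cM^{1/d}.
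\]
\end{lemma}

\begin{proof}
Let $N=\lfloor(M/20)^{1/d}\rfloor$. The functions $\Phi_\theta$, $\theta\in[-q,q]^{d+1}$, are holomorphic and uniformly bounded in a fixed complex neighborhood of $\overline I$. Truncating Chebyshev expansions gives polynomials $p_\theta$ of degree less than $N$ in each variable with $\|\Phi_\theta-p_\theta\|_H\le Ce^{-cN}$.

Among $p_{\theta_1},\dots,p_{\theta_M}$ choose a basis of their span with maximal volume. Its index set $\Sigma$ has at most $N^d\le M/20$ elements. By Cramer's rule, each $p_{\theta_m}$ has coordinates of modulus at most one in this basis. Hence, with $\eta=C(N^d+1)e^{-cN}$, all $\theta_m$ belong to
\[
\Theta_\Sigma=\bigl\{\theta\in[-q,q]^{d+1}:\ \dist_H(\Phi_\theta,\operatorname{span}\{\Phi_{\theta_m}:m\in\Sigma\})\le\eta\bigr\}.
\]
For a fixed index set $\Sigma$, the probability that $\mu(\Theta_\Sigma)<1/2$ and yet all remaining parameters fall in $\Theta_\Sigma$ is at most $2^{|\Sigma|-M}$. There are at most $(20e)^{M/20}$ index sets of size at most $M/20$. So, outside an event of probability $(40e)^{M/20}2^{-M}\le e^{-M/3}$, we have $\dist_H(\Phi_\theta,V)\le\eta$ on a set of $\mu$-measure at least $1/2$. As $\mu$ has a density, the Lebesgue measure of this set is bounded below in terms of $\mu$.

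Let $\psi\in H$ be a unit vector orthogonal to $V$, and put $f(\theta)=(\Phi_\theta,\psi)_H$. This function is holomorphic in the strip $|\operatorname{Im}\theta|<1/(d+1)$ and bounded on bounded parts of it, uniformly in $\psi$. Also $|f|\le\eta$ on the set just found. Lemma~\ref{lem:small} gives $|f|\le Ce^{-cN}$ on a fixed real ball centered at $0$. The two-constants theorem, applied in one variable at a time, extends this bound, with a smaller $c$, to a fixed complex polydisc centered at $0$.

Given a multi-index $\nu$, choose $\iota\in\{0,1\}$ so that $j=|\nu|+\iota$ is odd. Then
\[
\partial_\omega^\nu\partial_b^\iota f(0)=\tanh^{(j)}(0)\,(x^\nu,\psi)_H .
\]
The expansion $\tanh z=\sum_{l=1,3,\dots}8z/(l^2\pi^2+4z^2)$ shows that $|\tanh^{(j)}(0)|\ge(2/\pi)^jj!$. Cauchy's estimate now yields $|(x^\nu,\psi)_H|\le C^{|\nu|+1}e^{-cN}$. Summing the Taylor series of $e_k$ gives $|(e_k,\psi)_H|\le Ce^{C|k|-cN}$. Take the supremum over $\psi$ and restrict $|k|$ to a small multiple of $N$.
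\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Apply Lemma~\ref{lem:waves} to both subnetworks and let $K=cM^{1/d}$. Write $v_i=\sum c_ke_k$ with $\sum\jb k^s|c_k|\le3/2$. Dropping the terms with $|k|>K$ costs at most $\frac32K^{a-s}$ in $C^a$. Replacing the remaining $e_k$ by their approximants costs at most $Ce^{-cM^{1/d}}$ in $H^\ell(I)$, and hence in $B^s(\Omega_i)$. The real part of the result is the required $u_i$.
\end{proof}

\subsection{Generalization error}
For $w\in\B_3$ write $r_i=\A_iw$ and $y_i=\F_ir_i$, and define
\[
E_T(w)^2=\sum_{i=1}^5T^{-p_i}\|r_i\|^2,\qquad X_T(w)^2=\sum_{i=1}^5T^{-p_i}[y_i]_T^2 .
\]
The variance of \eqref{eq:mom} is governed by $E_T$, while \eqref{eq:stage} controls $X_T$. To iterate we must bound $E_T$ by $X_T$. We begin with a one-sided mollifier of the standard kind.

\begin{lemma}\label{lem:Q}
Let $D\in\{\Omega_1,\Omega_2\}$ and $K\ge1$. There is a linear operator $Q=Q_K$ on $L^2(D)$ with the following properties.
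\begin{itemize}
\item[(i)] For $a,b\in\{0,1,2\}$, we have $\|Qf\|_a\lesssim K^{a-b}\|f\|_b$ if $b\le a$, and $\|f-Qf\|_a\lesssim K^{a-b}\|f\|_b$ if $a\le b$.
\item[(ii)] $\|Qf\|_0^2\lesssim\sum_kK\jb k^{-1}\bigl|\int_Dfe_k\bigr|^2$.
\item[(iii)] If $f\in B^t(D)$ with $0\le t\le s$, then $f-Qf=\sum b_ke_k$ on $D$, where the coefficients satisfy $\sum\jb k^a|b_k|\lesssim K^{a-t}\|f\|_{B^t(D)}$ for all $0\le a\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
As $D$ is Lipschitz, there are finitely many $\eta_j\in C_c^\infty(I)$ with $\sum\eta_j=1$ on $\overline D$, and open balls $Z_j$, such that $x+z/K\in D$ for all $x\in\overline D\cap\operatorname{supp}\eta_j$, $z\in Z_j$ and $K\ge1$. Choose $\psi_j\in C_c^\infty(Z_j)$ with $\int\psi_jp=p(0)$ for all polynomials $p$ of degree at most $s$, and set
\[
Qf(x)=\sum_j\eta_j(x)\int f(x+z/K)\psi_j(z)\,dz .
\]
For any periodic extension $\sum c_ke_k$ of $f$ we have $Qf=\sum_j\eta_j\sum_km_j(k/K)c_ke_k$ on $D$. Here $m_j(\xi)=\int e^{\mathrm i\xi\cdot z}\psi_j(z)\,dz$ is a Schwartz function with $|1-m_j(\xi)|\lesssim\min\{1,|\xi|^s\}$. Multiplication by $\eta_j$ is bounded on periodic Sobolev spaces and for the norms $\sum\jb k^a|c_k|$. We obtain (i) from a Sobolev extension, (ii) from the extension by zero, and (iii) from a nearly optimal Barron representation.
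\end{proof}

We never smooth on $\Gamma$ or $\partial\Omega$, which may be rough. We smooth in the subdomains instead, and estimate the traces through the equation, by means of the following splitting. It is proved in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
For $w\in\B_3$ there is $\tilde w=w^a+w^b+w^c$ with $\|\tilde w\|_{B^s}\lesssim1$ and $\A_i\tilde w=r_i$ for $i=3,4,5$, such that
\begin{align*}
\|w^a\|_2&\lesssim\|r_1\|+\|r_2\|,&&\A_3w^a=0,\quad\A_4w^a=0,\quad\A_5w^a=0,\\
\|w^b\|_1&\lesssim|y_3|_{-1},&&\A_4w^b=0,\quad\A_5w^b=0,\\
\|w^c\|_0&\lesssim|y_4|_{-1}+|y_5|_{-1}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:key}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $T\ge2$ and $w\in\B_3$,
\begin{align}
E_T(w)^2&\le\varepsilon\,T^dX_T(w)^2+C_\varepsilon T^{-2s-d}\log T,\label{eq:key1}\\
\|w\|_0^2&\lesssim E_T(w)^2+T^4\bigl(S(T)+\kappa^2\bigr)X_T(w)^2 .\label{eq:key2}
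\end{align}
\end{lemma}

\begin{proof}
We drop the argument $w$ and the subscript $T$. We use the trace inequality \cite{Grisvard}
\begin{equation}\label{eq:trace}
\|f\|_{L^2(\partial\Omega_i)}^2\lesssim K\|f\|_{L^2(\Omega_i)}^2+K^{-1}\|f\|_{H^1(\Omega_i)}^2,\qquad K\ge1 .
\end{equation}

\emph{Step 1: high frequencies.} For $i=1,2$, Parseval's identity gives $\sum_k|y_i(k)|^2\lesssim\|r_i\|^2$. For $i\ge3$, apply \eqref{eq:trace} to trigonometric polynomials with frequencies $|k|\le K$. By duality, $\sum_{|k|\le K}|y_i(k)|^2\lesssim K\|r_i\|^2$. We use these bounds on the dyadic shells in $|k|>T$, and \eqref{eq:semi} for $|k|\le T$. Since $\sum_{|k|\le T}\jb k^{-2}\lesssim T^{d-2}\log T$, this gives
\begin{align}
|y_i|_{-2}^2&\lesssim S(T)[y_i]^2+T^{-p_i}\|r_i\|^2,&&i=1,2,3,\label{eq:t2}\\
|y_i|_{-1}^2&\lesssim T^{d-2}(\log T)^2[y_i]^2+T^{-1}\|r_i\|^2,&&i=3,4,5.\label{eq:t1}
\end{align}
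Insert these bounds in \eqref{eq:stab}. As $|y_i(0)|^2\le[y_i]^2\le T^{p_i}X^2$ and $T^{d-1}(\log T)^2\lesssim T^d\lesssim T^4S(T)$, we obtain \eqref{eq:key2}.

\emph{Step 2: the Barron remainder.} Let $1\le K\le T$, and let $Q=Q_K$ act on each subdomain. Define
\[
\bar r_i=Qr_i\quad(i=1,2),\qquad\bar r_i=\A_iQ\tilde w\quad(i=3,4,5),
\]
and put $(t_1,\dots,t_5)=(s-2,s-2,s-1,s,s)$. For $i\le2$, apply Lemma~\ref{lem:Q}(iii) to $r_i\in B^{s-2}(\Omega_i)$. For $i\ge3$, apply it to $\tilde w$ and note that $r_i-\bar r_i=\A_i(\tilde w-Q\tilde w)$. In each case
\[
|(r_i,r_i-\bar r_i)|\le\sum_kb_k|y_i(k)|,\qquad b_k\ge0,\quad\sum_kb_k\lesssim K^{-t_i},\quad\sum_k\jb k^{t_i}b_k\lesssim1 .
\]
For $i=3$ this uses the components $\n$ of $\mathbf a_3$. Since $|y_i(k)|\lesssim1$, the terms with $|k|>N_T$ sum to $\lesssim N_T^{2-s}=T^{-2s-d}$. Together with $2(r_i,\bar r_i)\le\|r_i\|^2+\|\bar r_i\|^2$, this shows
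\begin{equation}\label{eq:rem}
\|r_i\|^2\le\|\bar r_i\|^2+C\,Y_i(K),\qquad Y_i(K):=K^{-t_i}\sqrt{\log T}\,[y_i]+T^{-2s-d}.
\end{equation}
Because $t_i+p_i/2\ge s$, we have for $K=\delta T\ge1$
\begin{equation}\label{eq:Y}
K^{-p_i}Y_i(K)\le C_\delta Y,\qquad Y:=T^{-s}\sqrt{\log T}\,X+T^{-2s-d}.
\end{equation}

\emph{Step 3: interior residuals.} Let $i\le2$ and $K=\delta T\ge1$. Lemma~\ref{lem:Q}(ii), split at $|k|=T$, gives $\|\bar r_i\|^2\lesssim\delta T^d[y_i]^2+\delta\|r_i\|^2$. For small $\delta$ the last term is absorbed in \eqref{eq:rem}, and therefore
\begin{equation}\label{eq:int}
T^{-4}\bigl(\|r_1\|^2+\|r_2\|^2\bigr)\le C\delta\,T^dX^2+C_\delta Y .
\end{equation}

\emph{Step 4: interface and boundary residuals.} We now choose $K$ anew. By Lemma~\ref{lem:split},
\begin{align*}
\bar r_3&=\A_3\bigl((Qw^a-w^a)+Qw^b+Qw^c\bigr),\\
\bar r_i&=\A_i\bigl((Qw^a-w^a)+(Qw^b-w^b)+Qw^c\bigr),\qquad i=4,5 .
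\end{align*}
By \eqref{eq:trace} and $\beta\le1$, we have $K^{-3}\|\A_3z\|^2\lesssim K^{-2}\|z\|_1^2+K^{-4}\|z\|_2^2$, and $K^{-1}\|\A_iz\|^2\lesssim\|z\|_0^2+K^{-2}\|z\|_1^2$ for $i=4,5$. Lemmas~\ref{lem:Q}(i) and~\ref{lem:split} then give
\begin{align*}
\sum_{i=3}^5K^{-p_i}\|\bar r_i\|^2&\lesssim K^{-4}\|w^a\|_2^2+K^{-2}\|w^b\|_1^2+\|w^c\|_0^2\\
&\lesssim K^{-4}\bigl(\|r_1\|^2+\|r_2\|^2\bigr)+\sum_{i=3}^5K^{1-p_i}|y_i|_{-1}^2 .
\end{align*}
Put $\Xi=\sum_{i=3}^5K^{-p_i}\|r_i\|^2$. By \eqref{eq:t1} and \eqref{eq:rem}, there is $C_*\ge1$, independent of $K$ and $T$, with
\[
\Xi\le C_*\Bigl(\frac KT\,\Xi+K^{-4}\bigl(\|r_1\|^2+\|r_2\|^2\bigr)+\sum_{i=3}^5K^{-p_i}\bigl(T^{d-1}(\log T)^2[y_i]^2+Y_i(K)\bigr)\Bigr).
\]
Take $K=T/(2C_*)$, which does not depend on $\delta$, and absorb the first term. With \eqref{eq:Y} and \eqref{eq:int} we find, for $T\ge\max\{2C_*,1/\delta\}$,
\[
E^2\le C\bigl(\delta+T^{-1}(\log T)^2\bigr)T^dX^2+C_\delta Y,
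\]
where $C$ is independent of $\delta$. By Young's inequality, $C_\delta Y\le\delta T^dX^2+C'_\delta T^{-2s-d}\log T$. Choosing $\delta$ small proves \eqref{eq:key1} for all $T$ above a threshold that depends on $\varepsilon$. Below this threshold, \eqref{eq:key1} follows from $E\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $w^j=u^j-v^*\in\B_3$ and $T=T_j$, and condition on the batches before the $j$th. By \eqref{eq:mom}, $\hat y_i^j-\F_ig_i$ is the centered average of $T^d$ independent copies of the sequence
\[
k\mapsto-|D_i|\,(\A_iw^{j-1}\,\mathbf a_i\,e_k)(x),\qquad x\sim\operatorname{Unif}(D_i).
\]
All entries of this sequence have the same modulus, whose second moment is $\lesssim\|\A_iw^{j-1}\|^2$. We bound the quadratic part of \eqref{eq:semi} by summing variances, and the maximum by Lemma~\ref{lem:nem}. Since $\log N_T\lesssim\log T$, the conditional expectation of $L_j(v^*)$ is $\lesssim T^{-d}E_T(w^{j-1})^2$.

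By \eqref{eq:adm} there is $u^\circ\in\W$ with $X_T(u^\circ-v^*)\lesssim n^{-1-s/d}\le T^{-s-d}$. The triangle inequality and $L_j(u^j)\le L_j(u^\circ)$ give
\[
X_T(w^j)\le L_j(u^j)^{1/2}+L_j(v^*)^{1/2}\le X_T(u^\circ-v^*)+2L_j(v^*)^{1/2}.
\]
Put $\epsilon_j=\E\,E_{T_j}(w^j)^2$, so that $\epsilon_0\lesssim1$. Since $E_T$ decreases in $T$, we have shown
\begin{equation}\label{eq:X}
\E\,X_{T_j}(w^j)^2\le C_1\bigl(T_j^{-d}\epsilon_{j-1}+T_j^{-2s-2d}\bigr).
\end{equation}
Apply \eqref{eq:key1} with $\varepsilon=2^{-2s-d-1}/C_1$. This yields
\[
T_j^{2s+d}\epsilon_j\le\tfrac12\,T_{j-1}^{2s+d}\epsilon_{j-1}+Cj,
\]
and hence $\epsilon_j\lesssim(j+1)T_j^{-2s-d}$. By \eqref{eq:X}, $\E\,X_{T_J}(w^J)^2\lesssim J\,T_J^{-2s-2d}$. Now \eqref{eq:key2} and $T^d\lesssim T^4S(T)$ give
\[
\E\|w^J\|_0^2\lesssim J\bigl(S(T_J)+\kappa^2\bigr)T_J^{4-2s-2d}\lesssim\rho_n\log n,
\]
because $T_J\asymp n^{1/d}$. Finally, $\|w^J\|_0\lesssim1$ since $w^J\in\B_3$.
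\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:col}]
For $u\in F$ and $|\nu|\le2$, the derivative $D^\nu u_i$ is a combination of the functions $\tanh^{(|\nu|)}(\omega^i_m\cdot x+b^i_m)$ whose coefficients have total modulus at most $C_B$. Since $\tanh^{(|\nu|)}$ has bounded variation on $\R$, $D^\nu u_i$ is a signed mixture, of mass $\lesssim C_B$, of the constant function and of indicators of half-spaces. Half-spaces have VC dimension $d+1$, so their empirical Rademacher complexity is $\lesssim n^{-1/2}$ on any $n$ points \cite[Chapter 5]{Wainwright}. By the contraction principle, multiplication by a component of $\n$ preserves this bound. Thus each class $\A_iF$ has empirical Rademacher complexity $\lesssim C_Bn^{-1/2}$.

Let $A=C_B+\|v^*\|_{C^2}$, and let $L(u)=\E L^n(u)$ for fixed $u$. Apply Lemma~\ref{lem:sst} to the five classes and integrate the tail bounds. This gives
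\[
\E L(\hat u_{\rm col})\le2\,\E L^n(\hat u_{\rm col})+CA^2\frac{\log^3n}n\le2\min_{u\in F}L(u)+CA^2\frac{\log^3n}n .
\]
It remains to note that $\|u-v^*\|_0^2\lesssim L(u)\lesssim\|u-v^*\|_{C^2}^2$. The first inequality follows from \eqref{eq:stab} and from \eqref{eq:t2}, \eqref{eq:t1} with $T=2$, none of which uses the Barron norm.
\end{proof}

\subsection{Lower bounds}
Following Bakhvalov's method (see \cite{Novak}), we bound the worst-case error below by an average over a random solution. The usual sum of random bumps in the source is not sufficient here, because it changes the noiseless boundary data or the smoothness of the solution near $\Gamma$. We use perturbations of the solution that have compact support in $\Omega_1$.

Fix an open ball $O\Subset\Omega_1$, a function $\chi\in C_c^\infty(\Omega_1)$ equal to one on $O$, and $\zeta\in C_c^\infty(O)$ with $\zeta\ge0$ and $\int\zeta=1$. Write $x_l=x_{1,l}$. In this subsection $T=C_0n^{1/d}$, where $C_0$ is a large constant.

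\begin{lemma}\label{lem:mask}
For large $n$ there is an event $\mathcal G$, determined by $x_1,\dots,x_n$ and of probability at least $1/2$, on which the following holds. Let $1\le t\le T$, and let $\phi\in C^\infty(\R^d)$ satisfy $\operatorname{supp}\Delta\phi\subset\operatorname{supp}\zeta$ and $\|\phi\|_{C^a(O)}\lesssim t^a$ for $0\le a\le\ell$. Then there is $\phi^\sharp\in C_c^\infty(O)$ with
\[
\Delta\phi^\sharp(x_l)=\Delta\phi(x_l)\quad(1\le l\le n),\qquad\|\phi^\sharp\|_a\lesssim t^2T^{a-2}\quad(0\le a\le\ell).
\]
\end{lemma}

\begin{proof}
Join two points if their distance is at most $4/T$, and call the connected components clusters. Let $p$ be the volume of a ball of radius $4/T$ divided by $|\Omega_1|$, and choose $C_0$ so that $enp\le1/2$. If the cluster of $x_1$ has at least $j\ge2$ points, it contains a tree on $j$ vertices through $x_1$. By Cayley's formula, this has probability at most
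\[
\binom{n-1}{j-1}j^{j-2}p^{j-1}\le(enp)^{j-1}\le2^{1-j}.
\]
Hence $\E\sum_{\cC}|\cC|^5\lesssim n$, the sum being over clusters. By Markov's inequality and a union bound, the event
\[
\mathcal G=\Bigl\{\sum_{\cC}|\cC|^5\le Cn,\quad\max_{\cC}|\cC|\le\log_2n+3\Bigr\}
\]
has probability at least $1/2$.

For each cluster choose a smooth $\psi_{\cC}$ that equals one near $\cC$, is supported within distance $3/(2T)$ of $\cC$, and has derivatives of order $a$ bounded by $CT^a$. A mollified indicator function will do. The supports are pairwise disjoint. Let $\phi_{\cC}$ be the affine Taylor polynomial of $\phi$ at some point of $\cC$, and put
\[
\phi^\sharp=\sum_{\cC\cap\operatorname{supp}\zeta\ne\emptyset}\psi_{\cC}\,(\phi-\phi_{\cC}).
\]
Its Laplacian equals $\Delta\phi$ on the clusters in the sum, and both vanish at the other sample points. On $\mathcal G$ each support has diameter $\lesssim T^{-1}\log n$, so $\phi^\sharp\in C_c^\infty(O)$ for large $n$.

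By Taylor's theorem and $t\le T$, the derivatives of order $b\le\ell$ of $\phi-\phi_{\cC}$ are $\lesssim t^2|\cC|^2T^{b-2}$ on $\operatorname{supp}\psi_{\cC}$. This set has volume $\lesssim|\cC|T^{-d}$. The Leibniz rule gives
\[
\|\phi^\sharp\|_a^2\lesssim t^4T^{2a-4}\,T^{-d}\sum_{\cC}|\cC|^5\lesssim t^4T^{2a-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An estimator may ignore samples, so we may assume that $n$ is large.

\emph{Step 1: a Gaussian bound.} Let $v=\sum_j\xi_jv^{(j)}$, where the $\xi_j$ are independent standard normal variables and the fixed functions $v^{(j)}$ satisfy $\sum_j\|v^{(j)}\|_{B^s}\le1/10$. By Markov's inequality, $v\in\B_1$ with probability at least $0.9$. Let $\cI$ be a bounded linear functional on $L^2(\Omega)$ and let $\delta>0$. Suppose that on $\mathcal G$ there is a square-summable $\alpha\ne0$, depending on the points, such that all sampled data of $v^\alpha=\sum\alpha_jv^{(j)}$ vanish and $|\cI v^\alpha|\ge\delta|\alpha|$, where $|\alpha|$ is the Euclidean norm. We claim that every estimator, applied to the data of $v$, satisfies
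\begin{equation}\label{eq:gauss}
\E\bigl[\mathbf 1_{\{v\in\B_1\}}|\cI(\tilde u-v)|^2\bigr]\ge\delta^2/20 .
\end{equation}
Indeed, condition on the points and the auxiliary randomness. On $\mathcal G$, the variable $Z=\sum\alpha_j\xi_j/|\alpha|$ is standard normal and independent of $v-Zv^\alpha/|\alpha|$, and the latter determines the data. Hence $|\cI(\tilde u-v)|\ge\delta/2$ with conditional probability at least $\mathbb P(|Z|\ge1/2)>0.6$. This inequality and $v\in\B_1$ therefore hold together with probability at least $0.3-0.1$, which gives \eqref{eq:gauss}.

\emph{Step 2: the term $\Lambda_n$.} The functions $\varphi_k=(2\pi)^{-d/2}(\cos k\cdot x+\sin k\cdot x)$, $k\in\Z^d$, form an orthonormal basis on the torus. Take
\[
v^{(k)}=(\tau\sigma_k\chi\varphi_k,\,0),\qquad\sigma_k=\jb k^{-2}\jb{k/T}^{2-\ell},\qquad\tau=\tau_0T^{2-s-d}.
\]
Since $\|\chi\varphi_k\|_{B^s}\lesssim\jb k^s$ and $\ell>s+d$, a small constant $\tau_0$ gives
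\begin{equation}\label{eq:sums}
\sum_k\|v^{(k)}\|_{B^s}\le\frac1{20},\qquad\sum_k\|v^{(k)}\|_{B^s}^2\lesssim T^{-d}.
\end{equation}
If $f\in C_c^\infty(O)$, then $f=\chi f$. So $(f,0)=v^\alpha$ with $\alpha_k=(f,\varphi_k)/(\tau\sigma_k)$, and
\begin{equation}\label{eq:CM}
|\alpha|\lesssim\tau^{-1}\bigl(\|f\|_2+T^{2-\ell}\|f\|_\ell\bigr).
\end{equation}

Let $\jb k\le cT$ for a small constant $c$, and let $\cI_kv=\int_{\Omega_1}v_1\varphi_k$. Apply Lemma~\ref{lem:mask} to $\phi=\zeta\varphi_k$ with $t=\jb k$, and put $f=\phi-\phi^\sharp$. All sampled data of $(f,0)$ vanish, and \eqref{eq:CM} gives $|\alpha|\lesssim\jb k^2/\tau$. The integrals $\int\zeta\varphi_k^2$ are positive and tend to $(2\pi)^{-d}$ as $|k|\to\infty$, so they are bounded below. Since $\|\phi^\sharp\|_0\lesssim c^2$, we get $\cI_k(f,0)\gtrsim1$. Thus \eqref{eq:gauss} holds for $\cI_k$ with $\delta\gtrsim\tau\jb k^{-2}$. By Bessel's inequality,
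\begin{equation}\label{eq:bayes}
\Risk(\tilde u)\ge\E\bigl[\mathbf 1_{\{v\in\B_1\}}\|\tilde u-v\|_0^2\bigr]\gtrsim\tau^2\sum_{\jb k\le cT}\jb k^{-4}\gtrsim\Lambda_n\,n^{-2-2(s-2)/d}.
\end{equation}
This proves (i) when $\kappa$ is bounded.

\emph{Step 3: the term $\kappa^2$.} It remains to treat case (b) with large $\kappa$, so that $\beta_1=1$. In the notation of Appendix~\ref{app:stab}, let
\[
v^\circ=\kappa^{-1}G\zeta=U/c_U+\kappa^{-1}G'\zeta .
\]
Then $\A_1v^\circ=\zeta/\kappa$, and its other data vanish. By \eqref{eq:high}, $\|v^\circ\|_{B^s}\lesssim1$. Add a small fixed multiple of $v^\circ$, of norm at most $1/20$, to the family of Step 2.

Apply Lemma~\ref{lem:mask} with $t=1$ to a fixed smooth solution of $\Delta\phi=\zeta$ on $\R^d$. All sampled data of $v^\circ+\kappa^{-1}(\phi^\sharp,0)$ vanish. By \eqref{eq:CM}, this function equals $v^\alpha$ with $|\alpha|\lesssim1+(\kappa\tau)^{-1}$. Its integral over $\Omega_1$ is $|\Omega_1|/c_U+O(1/\kappa)\gtrsim1$. Taking this integral as $\cI$ in \eqref{eq:gauss} gives $\Risk(\tilde u)\gtrsim\min\{1,\kappa^2\tau^2\}$. Together with \eqref{eq:bayes}, this proves (i).

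\emph{Step 4: the width.} On a cube contained in $\Omega_1$, take $2M$ orthonormal products of cosines with frequencies $\lesssim M^{1/d}$. Their $B^s(\Omega_1)$ norms are $\lesssim M^{s/d}$. Their squared distances from any subspace of dimension at most $M$ sum to at least $M$. Scale these functions into $\B_1$, set $v_2^*=0$, and average over them and over the hidden parameters. This proves (ii).

\emph{Step 5: linear estimators.} For fixed points and auxiliary randomness, the error of a linear estimator is a bounded linear function of $v\in B^s$. For the random solution of Step 2, independence of the $\xi_k$ and \eqref{eq:sums} give
\[
\E\|\tilde u-v\|_0^2\le\Risk(\tilde u)\sum_k\|v^{(k)}\|_{B^s}^2\lesssim\Risk(\tilde u)/n .
\]
Comparing with \eqref{eq:bayes} proves (iii).
\end{proof}

\section{Examples}\label{sec:ex}
We report no computations. Table~\ref{tab} evaluates the theorems at the regularity $s=4$ assumed in \cite{HW}.

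\begin{table}[htbp]
\centering
\caption{Mean squared $L^2$ errors for $s=4$ and fixed $\beta$. The last column gives a width that suffices in Theorem~\ref{thm:main}(i).}\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{Upper bounds}&\multicolumn{2}{c}{Lower bounds}&\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$d$&\eqref{eq:HW} at best&Theorem~\ref{thm:main}&all estimators&linear estimators&$M$\\
\midrule
$2$&$(\log n/n)^{1/2}$&$n^{-4}\log n$&$n^{-4}$&$n^{-3}$&$n$\\
$3$&$(\log n/n)^{1/2}$&$n^{-10/3}\log n$&$n^{-10/3}$&$n^{-7/3}$&$n^{5/4}$\\
$4$&$(\log n/n)^{1/2}$&$n^{-3}\log^2n$&$n^{-3}\log n$&$n^{-2}\log n$&$n^{3/2}$\\
$\ge5$&$(\log n/n)^{1/2}$&$n^{-1-8/d}\log n$&$n^{-1-8/d}$&$n^{-8/d}$&$n^{1+d/8}$\\
\bottomrule
\end{tabular}
\end{table}

All three benchmarks in \cite[Section 5]{HW} have a smooth interface inside a box, so case (b) of Assumption~\ref{ass} applies to them. In the first one, $d=2$ and the solution is a multiple of $|x|^3$ near the origin. It belongs to $B^s$ exactly when $s<3$, so it is not covered by \eqref{eq:HW}. Theorem~\ref{thm:main} bounds the error by $C_\mu R^2(M^{-s}+\kappa^2n^{-s}\log n)$ for every $s\in(2,3)$.

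\section{Conclusions}\label{sec:con}
For elliptic interface problems with Barron solutions, we have found the optimal dependence of the RaNN error on the width, the sample size and the contrast, up to one factor $\log n$. The gain over earlier estimates comes from fitting Fourier moments of the residuals under a Barron constraint and from estimating each new residual with fresh samples.

Several questions remain. We do not know whether the factor $\log n$ is needed, nor the exact rate of the collocation estimator, nor the sharp dependence on $\kappa$ when the interface is only $C^2$. Our bounds count data evaluations and neurons. They assume exact arithmetic and exact integration of known functions, their constants depend on $d$, and the output weights are not bounded. Whether a stable method of nearly linear cost attains the same rate is open.

\appendix
\section{Auxiliary lemmas}
We state the quoted results in the form in which they are used.

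\begin{lemma}[Propagation of smallness \cite{AEWZ,Vessella}]\label{lem:small}
Given $R_0,\varrho,\gamma>0$, there are $C,\alpha>0$ with the following property. Let $f$ be holomorphic and bounded by one on $\{\theta\in\mathbb C^{d+1}:|\operatorname{Re}\theta|<5R_0,\ |\operatorname{Im}\theta|<\varrho\}$, and real for real $\theta$. If $|f|\le\eta$ on a subset of the real ball $\{|\theta|\le R_0\}$ of Lebesgue measure at least $\gamma$, then $|f|\le C\eta^\alpha$ on that ball.
\end{lemma}

\begin{lemma}[Nemirovski's inequality \cite{DGVW}]\label{lem:nem}
Independent centered random vectors $Y_l\in\R^P$, $P\ge3$, satisfy
$\E\|\sum_lY_l\|_\infty^2\le2e\log P\,\sum_l\E\|Y_l\|_\infty^2$.
\end{lemma}

\begin{lemma}[{Square loss case of \cite[Theorem 1]{SST}}]\label{lem:sst}
Let $n\ge2$, and let $\mathcal V$ be a class of functions with $|f-g|\le A$ for all $f\in\mathcal V$. Suppose its empirical Rademacher complexity is at most $An^{-1/2}$ on any $n$ points. For i.i.d.\ points $x_l$, with probability at least $1-\delta$, all $f\in\mathcal V$ satisfy
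\[
\E_x(f-g)^2\le\frac2n\sum_{l=1}^n(f-g)(x_l)^2+CA^2\,\frac{\log^3n+\log(1/\delta)}n .
\]
\end{lemma}

\begin{lemma}[Elliptic regularity \cite{CZ,Grisvard,McLean}]\label{lem:reg}
Under Assumption~\ref{ass}, consider the Poisson equation on $\Omega_1$ or $\Omega_2$ with Dirichlet or Neumann data on $\Gamma$, or problem \eqref{eq:pde} with fixed $\beta$, always with zero data on $\partial\Omega$. Weak solutions with sources in $L^2$, Dirichlet data or jumps in $H^{3/2}(\Gamma)$, and flux data in $H^{1/2}(\Gamma)$ are piecewise $H^2$, with the corresponding estimate. For the Neumann problem on $\Omega_1$ the estimate holds modulo constants. In case (b), if the source vanishes on $\Omega_2$, the same is true with all Sobolev indices raised by $\ell-2$.
\end{lemma}

For a box, the last statement uses odd reflection of harmonic functions across the faces.

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
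Regularity estimates with explicit dependence on the contrast go back to \cite{CGH,HZ}. We derive the form that we need. For $f\in L^2(\Omega)$, let $Gf\in H_0^1(\Omega)$ solve $-\nabla\cdot(\beta\nabla Gf)=f$. Let $U$ be the potential of Remark~\ref{rem:U}, and put
\[
c_U=\int_{\Omega_2}|\nabla U|^2=-\int_\Gamma\partial_\n U_2>0 .
\]
The orthogonal complement of $U$ in $H_0^1(\Omega)$ for the form $\int\beta\nabla\phi\cdot\nabla\psi$ is
\[
U^\perp=\Bigl\{\psi\in H_0^1(\Omega):\int_\Gamma\psi\,\partial_\n U_2=0\Bigr\}.
\]
It does not depend on $\beta$. Its elements satisfy a Poincar\'e inequality on each $\Omega_i$, since neither restriction can be a nonzero constant. Testing the equation with $U$ gives
\begin{equation}\label{eq:G}
Gf=\frac{\kappa\,(f,U)}{c_U}\,U+G'f,\qquad G'f\in U^\perp .
\end{equation}
We claim that, uniformly in $\beta$,
\begin{equation}\label{eq:reg}
\|\beta G'f\|_2\lesssim\|f\|_0,\qquad\|G'f\|_2\lesssim\|f/\beta\|_0 .
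\end{equation}
Label the subdomains by $+$ and $-$ so that $\beta_+=1\ge\beta_-$. The function $\phi'=G'f$ is piecewise $H^2$ and satisfies $-\beta_i\Delta\phi'_i=f$. Its flux jump is $-c_U^{-1}(f,U)\partial_\n U_2$, which is $\lesssim\|f\|_0$ in $H^{1/2}(\Gamma)$. The Neumann estimate on $\Omega_+$ and the Dirichlet estimate on $\Omega_-$ give
\[
\|\phi'_+\|_2\le C\bigl(\|f\|_0+\beta_-\|\phi'_-\|_2\bigr),\qquad\|\phi'_-\|_2\le C\bigl(\|f_-\|_0/\beta_-+\|\phi'_+\|_2\bigr).
\]
If $\beta_-\le1/(2C^2)$, these imply \eqref{eq:reg} by absorption. The remaining coefficients form a compact set. On it, $\phi\mapsto(\beta\Delta\phi,\llbracket\beta\partial_\n\phi\rrbracket)$ is a continuous family of isomorphisms from the piecewise $H^2$ functions in $H_0^1(\Omega)$ onto $L^2(\Omega)\times H^{1/2}(\Gamma)$. The inverses are therefore uniformly bounded, and \eqref{eq:reg} follows. In case (b), the same absorption in $H^\ell$ shows that, for a fixed $\zeta\in C_c^\infty(\Omega_1)$ and all large $\kappa$,
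\begin{equation}\label{eq:high}
\|U\|_\ell+\|G'\zeta\|_\ell\lesssim1 .
\end{equation}

Now let $r_i=\A_iw$, $r=(r_1,r_2)$ and $\phi=Gf$. Green's formula on the two subdomains gives
\begin{equation}\label{eq:green}
(w,f)=(\beta r,\phi)-\int_\Gamma r_3\phi+\int_\Gamma r_4\,\beta_2\partial_\n\phi_2-\int_{\partial\Omega}r_5\,\beta_2\partial_\n\phi_2 .
\end{equation}
If $D_i\subset\overline\Omega_j$ and $a\in\{1,2\}$, we extend $\psi\in H^a(\Omega_j)$ to a periodic $H^a$ function and expand it in a Fourier series to get
\begin{equation}\label{eq:pair}
\Bigl|\int_{D_i}r_i\,\mathbf a_i\,\psi\Bigr|\lesssim|y_i|_{-a}\|\psi\|_{H^a(\Omega_j)}.
\end{equation}
By \eqref{eq:G}, \eqref{eq:reg} and $\beta_2\kappa=1$, we have $\beta_2\|\phi_2\|_2\lesssim\|f\|_0$. So the terms of \eqref{eq:green} that contain $r_2$, $r_4$ and $r_5$ are $\lesssim(|y_2|_{-2}+|y_4|_{-1}+|y_5|_{-1})\|f\|_0$. On $\overline\Omega_1$, $\phi$ is the sum of $\phi'$ and a constant of modulus $\lesssim\kappa\|f\|_0$. The constant contributes $\lesssim\kappa(|y_1(0)|+|y_3(0)|)\|f\|_0$. For the rest, apply \eqref{eq:pair} to $\beta_1\phi'_1$ on $\Omega_1$ and to $\phi'_+$ on $\Gamma$; this contributes $\lesssim(|y_1|_{-2}+|y_3|_{-2})\|f\|_0$. Taking $f=w$ proves \eqref{eq:stab}.\qed

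\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
We first replace $U$ by a Barron function $\Psi$ with
\begin{equation}\label{eq:Psi}
\|\Psi\|_{B^s}\lesssim1,\qquad\A_i\Psi=0\quad(i=3,4,5),\qquad\kappa\|U-\Psi\|_2\lesssim1 .
\end{equation}
In case (a), or if $\kappa=1$, take $\Psi=0$. Otherwise case (b) holds and $(\beta_1,\beta_2)=(1,1/\kappa)$. Then let $\tilde U\in H^\ell(I)$ extend $U_2$, and take $\Psi=(1+(\tilde U-1)/\kappa,\ U_2)$.

Let $z\in H_0^1(\Omega)$ satisfy $\int\beta\nabla z\cdot\nabla\psi=-\int_\Gamma r_3\psi$ for all $\psi\in H_0^1(\Omega)$, and put $w^c=w-G(\beta r)-z$. The products $(G(\beta r),f)$ and $(z,f)$ are the first two terms on the right of \eqref{eq:green}. Hence $(w^c,f)$ is the sum of the last two, and $\|w^c\|_0\lesssim|y_4|_{-1}+|y_5|_{-1}$ as in Appendix~\ref{app:stab}.

Decompose $G(\beta r)=\gamma_aU+G'(\beta r)$ and $z=\gamma_bU+z'$ with $z'\in U^\perp$. Testing with $U$ and using \eqref{eq:reg}, we find
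\[
|\gamma_a|\lesssim\kappa\|r\|_0,\qquad|\gamma_b|\lesssim\kappa|y_3|_{-1},\qquad\|G'(\beta r)\|_2\lesssim\|r\|_0 .
\]
Testing with $z'$, the Poincar\'e inequality and \eqref{eq:pair} give
\[
\|z'_+\|_1^2\lesssim\int\beta|\nabla z'|^2\lesssim|y_3|_{-1}\|z'_+\|_1 .
\]
The function $z'_-$ is harmonic and has the same trace on $\Gamma$, so $\|z'\|_1\lesssim|y_3|_{-1}$. Define
\begin{align*}
w^a&=G(\beta r)-\gamma_a\Psi=G'(\beta r)+\gamma_a(U-\Psi),\\
w^b&=z-\gamma_b\Psi=z'+\gamma_b(U-\Psi).
\end{align*}
By \eqref{eq:Psi}, the first expressions give the stated homogeneous conditions and the second give the stated bounds.

Finally, $\tilde w=w^a+w^b+w^c=w-(\gamma_a+\gamma_b)\Psi$ has the same interface and boundary residuals as $w$. In the identity
\[
(\gamma_a+\gamma_b)U=w-G'(\beta r)-z'-w^c,
\]
every term on the right is $\lesssim1$ in $L^2(\Omega)$, because $w\in\B_3$. Thus $|\gamma_a+\gamma_b|\lesssim1$ and $\|\tilde w\|_{B^s}\lesssim1$.\qed

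\end{document}
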